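\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Directed Graph Filter Identification with\\ the Fewest Diffusion Processes}
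\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many diffusion processes are needed to identify an asymmetric graph filter on $N$ nodes, up to sign, from input and output covariance matrices. A recent theorem shows that four processes suffice when the filter is invertible and the input covariances share eigenvectors in pairs. Here we find the exact number for generic inputs, with neither assumption. A given filter of rank $r$ requires $\max\{3,\lfloor 2N/(r+1)\rfloor+1\}$ processes. One set of inputs that serves all filters of rank at least $r\geq2$ requires $N-r+3+\lfloor (N-r)/(r-1)\rfloor$. We then use the fact that the filter is a polynomial in a sparse graph-shift operator. On a random digraph with generic weights and edge probability between $2\log N/N$ and $1/2-\epsilon$, a \emph{single} process identifies a generic filter of any order among all filters that use no more edges and taps in total. The constant $1/2$ is sharp: for constant edge probabilities between $1/2$ and $1$, one process fails and two suffice.
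\end{abstract}

\section{Introduction}

Influence in social, financial and transportation networks often runs in one direction, and its pathways are rarely observed. What can be recorded are signals that have spread along them. Graph signal processing models this spreading by a graph filter, so learning a directed graph (digraph) naturally starts with learning an asymmetric filter. When only the statistics of the excitation are known, the network is observed under several statistically different regimes. Each regime is a separate experiment or data source, and so it matters how few of them are enough.

\subsection{Identifying a Filter from Second-Order Statistics}

Consider a digraph with $N\geq2$ nodes and edge set $\cE$. A graph-shift operator (GSO) is a matrix $S\in\R^{N\times N}$ supported on $\cE$, and a filter of order $L\leq N$ with taps $h\in\R^L$ is
\begin{equation}\label{E:filter}
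H=\textstyle\sum_{l=0}^{L-1}h_lS^l .
\end{equation}
The filter is driven by $M$ zero-mean inputs $x_m$ with known covariances $C_m$. The outputs $y_m=Hx_m$ have covariances
\begin{equation}\label{E:system}
C_{y,m}=HC_mH^\top,\qquad m=1,\ldots,M.
\end{equation}
These equations cannot separate $H$ from $-H$. Shafipour, Buciulea, Segarra, Marques and Mateos \cite[Theorem 1]{source} prove that there is no other ambiguity if $M=4$, $H$ is invertible, the pairs $(C_1,C_2)$ and $(C_3,C_4)$ each share an eigenbasis, and the spectra and the two eigenbases are sufficiently different. This leaves open whether four processes are needed, what happens for singular filters, and what is gained from the structure \eqref{E:filter}.

\subsection{Paper Outline and Contributions}

Section~\ref{S:prelim} states the problem. In Section~\ref{S:rank} the filter is compared with all real matrices, as in \cite{source}. We first record an elementary criterion for invertible filters, which contains the theorem of \cite{source}. We then remove invertibility and find the exact number of generic processes needed for one given filter (Theorem~\ref{T:fixed}) and for all filters of a given rank at once (Theorem~\ref{T:all}). Without a structural prior, neither number is below three. In Section~\ref{S:sparse} we show that the graph structure lowers it to one for random digraphs of density below $1/2$, and to two for denser ones (Theorem~\ref{T:sparse}). Table~\ref{Tab:summary} collects the results. Limitations are discussed in Section~\ref{S:concl}, and the longer proofs are in the Appendix.

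\begin{table}[t]
\centering
\caption{Exact number of generic processes ($k=N-r$). The earlier guarantee \cite{source} is $M=4$, for $r=N$ and paired inputs.}
\label{Tab:summary}
\begin{tabular}{ll}
\toprule
Task & $M$\\
\midrule
A given filter of rank $r$ & $\max\{3,\lfloor 2N/(r+1)\rfloor+1\}$\\
All filters of rank $\geq r\geq 2$ & $k+3+\lfloor k/(r-1)\rfloor$\\
Random digraph, $1/2<p<1$ & $2$\\
Random digraph, $0<p<1/2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to Prior Work}

The closest result is \cite[Theorem 1]{source}. Its counterpart for symmetric filters is in \cite{undirected}. For the single-pole filter $(I-S)^{-1}$ of a structural equation model, \cite{shen} uses several covariances and tensor decompositions, while \cite{han} fits a sparse digraph to one covariance. The filters considered here have unknown taps and any order. Our criterion for invertible filters is a standard commutant argument and is not claimed as new; an infinitesimal version for Gaussian snapshots appears in \cite{nguyen}.

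For rank one, \eqref{E:system} is generalized phase retrieval. There, $2N-1$ generic quadratic forms determine every vector \cite{wangxu} and $N+1$ determine almost every vector \cite{huang}. Theorems~\ref{T:fixed} and~\ref{T:all} cover all ranks between that case and the invertible one. Recovery of a matrix from one Gram matrix under a semialgebraic prior is studied in \cite{bendory}. The prior there is moved by a generic transformation of the whole matrix space, which does not preserve \eqref{E:filter}. In Theorem~\ref{T:sparse} the prior is the actual set of graph filters.

Several of our tools are borrowed. Counting the dimension of the bad measurements is standard in phase retrieval \cite{balan,wangxu}. Lemma~\ref{L:tangent} adapts the stress argument for global rigidity \cite{connelly} and the related tangency criterion for tensors \cite{chiantini}. The use of zero patterns to control low-rank matrices on a random support comes from work on minrank \cite{golovnev,alon}.
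\vspace{2pt}

\noindent\textbf{Notational conventions.} $\Sym_N$ and $\cP_N$ denote the real symmetric and the positive definite $N\times N$ matrices. $\R^{\cE}$ is the space of matrices supported on $\cE$, and $\|\cdot\|_0$ counts nonzero entries. The $e_i$ are the standard basis vectors. For real or complex vectors, $v\odot w:=vw^\top+wv^\top$, with no conjugation. ``Null'', ``almost every'' (a.e.) and ``generic'' refer to Lebesgue measure. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$. Logarithms are natural.

\section{Preliminaries and Problem Statement}\label{S:prelim}

\subsection{Observations and Identifiability}

Let $C=(C_1,\ldots,C_M)\in\cP_N^M$. For a real matrix $X$ with $N$ columns, put
\[
\Phi_C(X):=(XC_1X^\top,\ldots,XC_MX^\top).
\]
We say that $X$ is \emph{identifiable from $C$ within a set $\cF$} if $Y\in\cF$ and $\Phi_C(Y)=\Phi_C(X)$ imply $Y=\pm X$. When $\cF$ is not mentioned, it consists of all real matrices of the size of $X$. In that case only the row space matters.

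\begin{lemma}\label{L:row}
Let $\cR=\range(X^\top)$. Then $X$ is identifiable from $C$ if and only if the only linear maps $g:\cR\to\R^N$ with
\begin{equation}\label{E:isometry}
(gv)^\top C_m(gw)=v^\top C_mw\quad\text{for all } v,w\in\cR \text{ and all } m
\end{equation}
are $v\mapsto v$ and $v\mapsto -v$.
\end{lemma}
\begin{proof}
If $\Phi_C(Y)=\Phi_C(X)$, then $X^\top$ and $Y^\top$ have the same kernel because $C_1\succ0$. So $g:X^\top u\mapsto Y^\top u$ is well defined and satisfies \eqref{E:isometry}. Conversely, each such $g$ gives the solution $Y^\top=gX^\top$.
\end{proof}

\subsection{Dimension Counting}

We use the following standard facts \cite{bcr,harris}.
\begin{itemize}
\item[(F1)] A semialgebraic set is a finite union of smooth manifolds. In $\R^n$ it either has interior, or is null and of dimension below $n$. Semialgebraic maps do not increase dimension. If all nonempty fibers have dimension at most (at least) $f$, the domain has dimension at most (at least) $f$ plus that of the image.
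\item[(F2)] A semialgebraic map whose image has interior admits a smooth right inverse on some nonempty open set.
\item[(F3)] The union of an $f$-dimensional semialgebraic family of linear subspaces, each of codimension greater than $f$, is null. For a complex algebraic family, with complex dimensions, the real points of the union form a null set.
\item[(F4)] Projection along a complex projective variety maps Zariski closed sets to Zariski closed sets. The real points of a proper Zariski closed subset of $\CC^n$ form a null set.
\end{itemize}

\subsection{Problem Statement}

Assuming exact covariances, we seek the least $M$ for which a.e.\ $C\in\cP_N^M$ identifies: i) a given filter of rank $r$; ii) all filters of rank at least $r$; and iii) a filter of the form \eqref{E:filter}, within the filters that are at least as parsimonious.

\section{Identifying Asymmetric Filters of Any Rank}\label{S:rank}

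\subsection{Invertible Filters}

\begin{proposition}\label{P:inv}
An invertible $H$ is identifiable from $C$ if and only if only scalar matrices commute with all the $A_m:=C_1^{-1/2}C_mC_1^{-1/2}$. This never holds if $M\leq2$, and it holds for a.e.\ $C$ if $M\geq3$.
\end{proposition}
\begin{proof}
The solutions of \eqref{E:system} are the matrices $HG$ with $G$ in
\[
\Gamma(C):=\{G:\ GC_mG^\top=C_m\text{ for all }m\}.
\]
These $G$ are the matrices $C_1^{1/2}UC_1^{-1/2}$ with $U$ orthogonal and commuting with all $A_m$. This proves sufficiency. If a nonscalar matrix commutes with all $A_m$, so do its symmetric and skew parts. A nonscalar symmetric part yields $U\neq\pm I$ by reflection in an eigenspace. A nonzero skew part $\Omega$ yields $U=e^{t\Omega}\neq\pm I$ for small $t>0$.

If $M\leq2$, the projector onto an eigenvector of $A_M$ commutes with all $A_m$. If $M\geq3$, replace the $A_m$ by the simultaneously similar matrices $C_1^{-1}C_m$. The criterion then asks that a linear system, rational in $C$, have its largest possible rank $N^2-1$. This holds for $C_1=I$, $C_2=\diag(1,\ldots,N)$, $C_3=I+\mathbf 1\mathbf 1^\top$, and hence a.e.
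\end{proof}

The criterion uses only $C_1\succ0$, and it recovers \cite[Theorem 1]{source} without the fourth process. In that theorem $C_1,C_2$ are diagonal in an orthonormal basis $V$, with pairwise nonproportional pairs of eigenvalues. Whitening by $C_1+C_2\succ0$ shows that each $G\in\Gamma(C)$ equals $V\diag(\pm1)V^\top$. Such a $G$ preserves $C_3$ only if it commutes with $C_3$. Since $C_3$ has simple spectrum there, each eigenspace of $G$ is then spanned both by columns of $V$ and by eigenvectors of $C_3$. Condition iii) of that theorem forbids this unless $G=\pm I$.

\subsection{A Given Filter of Any Rank}

A filter is singular whenever it suppresses a graph frequency, as a Laplacian or an ideal band-pass filter does. A competing solution can then have a different row space, and $\Gamma(C)$ no longer describes the ambiguity. The following lemma replaces it by a linear condition.

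\begin{lemma}\label{L:tangent}
Let $X(\theta)\in\R^{r\times N}$ be polynomial in $\theta\in\R^D$, and let $\cF\subseteq\R^{r\times N}$ be semialgebraic of dimension at most $D$. Let $\Lambda=\Lambda_{\theta,C}$ be the differential of $\theta\mapsto\Phi_C(X(\theta))$, and assume it is injective for a.e.\ $(\theta,C)$. Suppose the set of $(\theta,C)$ at which $X(\theta)$ is not identifiable within $\cF$ is not null. Then on a nonempty open set there is a smooth map $Y(\theta,C)\in\cF\setminus\{\pm X(\theta)\}$ with $\Phi_C(Y)=\Phi_C(X)$ and
\begin{gather}
\range(\partial_CY)\subseteq\range(\partial_\theta Y),\label{E:tan1}\\
\big(XW_mX^\top-YW_mY^\top\big)_{m=1}^M\in\range(\Lambda)\label{E:tan2}
\end{gather}
for all $W\in\Sym_N^M$.
\end{lemma}
\begin{proof}
By (F1) and (F2), a competing solution $Y$ can be chosen smoothly on an open set where $\Lambda$ is injective. Differentiating $\Phi_C(X)=\Phi_C(Y)$ in $\theta$ gives $\Lambda=d\Phi_C(Y)\circ\partial_\theta Y$, so $\partial_\theta Y$ has rank $D$. The full differential of $Y$ has rank at most $\dim\cF\leq D$, which gives \eqref{E:tan1}. Differentiating in $C$ along $W$ shows that the tuple in \eqref{E:tan2} equals $d\Phi_C(Y)[\partial_CY[W]]$. By \eqref{E:tan1}, this lies in $\range(\Lambda)$.
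\end{proof}

\begin{theorem}\label{T:fixed}
Let $H\in\R^{N\times N}$ be any matrix of rank $r\geq1$. If
\begin{equation}\label{E:Mfix}
M\geq3\quad\text{and}\quad M(r+1)>2N,
\end{equation}
then $H$ is identifiable from a.e.\ $C\in\cP_N^M$. Otherwise, the set of $C$ from which $H$ is identifiable is null.
\end{theorem}
\begin{proof}
See Appendix~\ref{A:fixed}.
\end{proof}

Three generic processes therefore suffice as long as $r>2N/3-1$, and four suffice as long as $r>N/2-1$. The filter itself need not be generic, so the theorem applies to every nonzero filter on every digraph.

\subsection{All Filters at Once}

The exceptional inputs in Theorem~\ref{T:fixed} depend on $H$. In contrast, the inputs in \cite[Theorem 1]{source} work for all invertible filters simultaneously. The next result gives the cost of such a guarantee at lower rank.

\begin{theorem}\label{T:all}
Let $2\leq r\leq N$, $k=N-r$, and
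\[
M^\star:=k+3+\lfloor k/(r-1)\rfloor .
\]
\noindent i) If $M\geq M^\star$, then a.e.\ $C\in\cP_N^M$ identifies every $H$ of rank at least $r$.

\noindent ii) If $M<M^\star$, there is a nonempty open set of tuples $C$, each of which fails to identify some $H$ of rank $r$.

\noindent iii) If $M\leq k+2$, every $C$ fails to identify some $H$ of rank $r$.
\end{theorem}
\begin{proof}
See Appendix~\ref{A:all}.
\end{proof}

When $2k+1<N$ we have $M^\star=k+3$. Each lost unit of rank then costs exactly one process, however the inputs are designed. In particular, for $N\geq4$, four generic processes identify every filter of rank at least $N-1$. The two thresholds can be far apart: for $N=20$ and $r=13$ they are $3$ and $10$.

\section{Filter Identification on Sparse Digraphs}\label{S:sparse}

So far the competing solutions were arbitrary matrices. The topology inference problem of \cite{source}, however, asks for the sparsest digraph consistent with the data. The competitors that matter are then filters on digraphs no more complex than the true one. Counting both edges and taps, define for $n\geq2$
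\[
\cF_n:=\Big\{\textstyle\sum_{l=0}^{L'-1}h'_l(S')^l:\ L'\leq N,\ \|S'\|_0+L'\leq n\Big\}.
\]
The support, weights and taps of a competitor are otherwise arbitrary, and self-loops are allowed. One nonzero entry of $S'$ can be scaled to $1$ by changing the taps, so
\begin{equation}\label{E:dimF}
\dim\cF_n\leq n-1 .
\end{equation}

\begin{theorem}\label{T:sparse}
Fix $0<\epsilon<1/2$ and let $2\log N/N\leq p\leq1-\epsilon$. Let $\cE$ contain each ordered pair of distinct nodes independently with probability $p$. Then w.h.p.\ the following hold for every $L\in\{2,\ldots,N\}$ and a.e.\ $(S,h,C)\in\R^{\cE}\times\R^L\times\cP_N^M$, with $H$ as in \eqref{E:filter}.

\noindent i) If $M=1$ and $p\leq1/2-\epsilon$, then $H$ is identifiable within $\cF_{|\cE|+L}$.

\noindent ii) If $M=1$ and $p\geq1/2+\epsilon$, then a continuum of filters of order $L$ on the same edge set have the same output covariance as $H$.

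\noindent iii) If $M=2$, then $H$ is identifiable within $\cF_{|\cE|+L}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{A:sparse}.
\end{proof}

With one process, the solutions of \eqref{E:system} form a copy of the orthogonal group, and with two generic processes there are $2^N$ of them \cite[Proposition 1, Lemma 1]{source}. Parts i) and iii) say that $\pm H$ are the only solutions that minimize the number of edges plus taps. Neither $\cE$ nor $L$ has to be known. For $L=N$, the competitors include every filter of any order on any digraph with at most $|\cE|$ edges.

The threshold $1/2$ is where the number of edges reaches the number of entries of a symmetric matrix. The result also gives a reason to estimate the filter and the graph jointly, as proposed in \cite[Section V]{source}. By Proposition~\ref{P:inv}, a first stage that ignores the graph cannot succeed with fewer than three processes.

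\section{Conclusions, Limitations, and Future Work}\label{S:concl}

We determined how many generic diffusion processes identify an asymmetric filter of any rank, both for a given filter and uniformly. We also showed that on random digraphs parsimony reduces this number to one or two, with a sharp transition at density $1/2$.

These results concern uniqueness from exact covariances. They give neither an efficient algorithm nor a sample complexity. Theorem~\ref{T:sparse} is asymptotic in $N$ and needs generic weights, taps and inputs, so it does not cover unweighted digraphs or white excitation. Like \cite[Theorem 1]{source}, it identifies the filter and makes no claim about the subsequent recovery of the GSO. These are natural directions for further work.

\appendix

\subsection{Proof of Theorem~\ref{T:fixed}}\label{A:fixed}

By Lemma~\ref{L:row} we may replace $H$ by a matrix $X\in\R^{r\times N}$ with the same row space. For invertible $R$ we have
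\begin{equation}\label{E:equiv}
\Phi_C(XR)=\Phi_{RCR^\top}(X),
\end{equation}
where $RCR^\top:=(RC_mR^\top)_m$. Any two $r\times N$ matrices of rank $r$ differ by such an $R$, and $C\mapsto RCR^\top$ preserves null sets. By Fubini's theorem it thus suffices to prove both claims for a.e.\ pair $(X,C)$. Assume \eqref{E:Mfix} in Steps 1 and 2.
\vspace{2pt}

\noindent\emph{Step 1 (The normal space).} Let $\Lambda$ be the differential of $\Phi_C$ at $X$. The orthogonal complement of its range is
\[
\cZ(X,C)=\Big\{Z\in\Sym_r^M:\ \textstyle\sum_mZ_mXC_m=0\Big\}.
\]
Call $\sum_m\range(Z_m)\subseteq\R^r$ the \emph{span} of $Z$. We show that for a.e.\ $(X,C)$ the map $\Lambda$ is injective and some $Z\in\cZ(X,C)$ has span $\R^r$. Since $\cZ(XR,C)=\cZ(X,RCR^\top)$, we may fix $X=[I\ \,0]$. Put
\[
b(s):=M(s+1)/2+r-s-N .
\]
We claim that the pairs $(C,Z)$ with $Z\in\cZ(X,C)$ and span of dimension $s\geq1$ form a set of dimension at most $\dim\cP_N^M+s\,b(s)$.

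The span depends on $s(r-s)$ parameters. Fix it, and rotate the first $r$ coordinates so that it is spanned by $e_1,\ldots,e_s$. Regard each $Z_m$ as an $s\times s$ matrix, and write the first $s$ rows of $C_m$ as $[A_m\ B_m]$ with $A_m\in\cP_s$. The equations become
\[
\textstyle\sum_mZ_mA_m=0,\qquad \sum_mZ_mB_m=0 .
\]
As $[Z_1\cdots Z_M]$ has rank $s$, the second equation imposes $s(N-s)$ independent linear conditions on the $B_m$.

For the first equation, group the tuples $A$ by the eigenvalue multiplicities $n_j$ of $\tilde A:=A_1^{-1/2}A_2A_1^{-1/2}$. Such a group has codimension
\[
\textstyle\sum_j\big(n_j(n_j+1)/2-1\big)\ \geq\ \sigma:=\sum_jn_j(n_j-1)/2 .
\]
A matrix $K$ is orthogonal to the range of $Z\mapsto\sum_mZ_mA_m$ exactly when $KA_m+A_mK^\top=0$ for all $m$. Then $A_1^{-1/2}KA_1^{1/2}$ is skew and commutes with $\tilde A$, so these $K$ form a space of dimension at most $\sigma$. Hence the solutions $Z$ form a space of dimension at most $Ms(s+1)/2-s^2+\sigma$, and the codimension of the group offsets $\sigma$. The claim follows, because
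\[
s(r-s)+Ms(s+1)/2-s^2-s(N-s)=s\,b(s).
\]

By (F1), for a.e.\ $C$ the elements of $\cZ(X,C)$ with span of dimension $s$ form a set that is empty or of dimension at most $s\,b(s)$. By \eqref{E:Mfix}, $b$ is increasing and $b(r)>0$, so $s\,b(s)<r\,b(r)$ for $0\leq s<r$. On the other hand,
\[
\dim\cZ(X,C)=Mr(r+1)/2-\rank\Lambda\ \geq\ r\,b(r),
\]
with equality only if $\rank\Lambda=rN$. So equality holds, and some $Z$ has span $\R^r$.
\vspace{2pt}

\noindent\emph{Step 2 (Sufficiency).} Suppose identifiability fails on a set of pairs that is not null. Apply Lemma~\ref{L:tangent} with $\theta=X$ and $\cF=\R^{r\times N}$. In the resulting open set, choose $(X,C)$ with $\rank X=r$ such that Step 1 applies and only $\pm I$ preserve all the $XC_mX^\top$. The last property holds a.e.\ by Proposition~\ref{P:inv} in dimension $r$, and trivially if $r=1$.

Take $Z\in\cZ(X,C)$ with span $\R^r$. It is orthogonal to the tuple in \eqref{E:tan2} for every $W$, so $X^\top Z_mX=Y^\top Z_mY$ for all $m$. The ranges of the left sides together span $\range(X^\top)$. Therefore $\range(X^\top)\subseteq\range(Y^\top)$, and equality holds as $Y$ has $r$ rows. Thus $Y=GX$, where $G$ preserves all the $XC_mX^\top$. This gives $Y=\pm X$, a contradiction.
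\vspace{2pt}

\noindent\emph{Step 3 (Necessity).} Fix any $C$. If $M\leq2$, there is $G\in\Gamma(C)\setminus\{\pm I\}$, and $XG\neq\pm X$ for a.e.\ $X$.

Now let $M(r+1)\leq2N$, so that $\Phi_C$ maps $\R^n$, $n=rN\geq2$, to a space of dimension at most $n$. The rank of its differential is maximal, hence locally constant, at a.e.\ $X$. If this rank is below $n$, the fiber through a.e.\ $X$ has positive dimension. Otherwise the target has dimension $n$, and
\[
\psi:\R\mathrm P^{n-1}\to\mathbb S^{n-1},\qquad [X]\mapsto\Phi_C(X)/\|\Phi_C(X)\|
\]
is smooth and is a local diffeomorphism a.e. It is not onto, since $XC_1X^\top\succeq0$. For a smooth map from a closed manifold to a connected manifold of the same dimension, the number of preimages of a regular value has constant parity \cite[\S4]{milnor}. Here it is therefore even. By Sard's theorem, $\psi([X])$ is a regular value for a.e.\ $X$, and so it has a second preimage $[Y]$. Rescaling $Y$ gives $\Phi_C(Y)=\Phi_C(X)$ with $Y\neq\pm X$.\hfill$\blacksquare$

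\subsection{Proof of Theorem~\ref{T:all}}\label{A:all}

\noindent\emph{Part i).} Since $M^\star$ decreases with $r$, it suffices to treat rank exactly $r$. The hypothesis is equivalent to
\begin{equation}\label{E:Mall}
M>2+kr/(r-1).
\end{equation}
Suppose $g:\cR\to\R^N$ satisfies \eqref{E:isometry}, where $\dim\cR=r$ and $g$ is neither of the two trivial maps. Then $g$ is injective. Extend it to the complexification $\cR_\CC$, and call $\mu$ an eigenvalue if $gv=\mu v$ for some nonzero $v\in\cR_\CC$. Taking $w=\bar v$ in \eqref{E:isometry} gives $|\mu|=1$. We show in three cases that $C$ lies in a null set that does not depend on $g$. Lemma~\ref{L:row} then gives i).

\emph{Case 1: $g$ has an eigenvalue $\mu=\pm1$.} Let $\cV=\ker(g-\mu)$ and $\cV'=(g-\mu)\cR$. Their dimensions are $d$ and $r-d$, with $1\leq d\leq r-1$. For $v\in\cV$ and $w\in\cR$,
\begin{equation}\label{E:orth}
v^\top C_m(gw)=\mu^{-1}(gv)^\top C_m(gw)=\bar\mu\,v^\top C_mw .
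\end{equation}
So $\cV$ and $\cV'$ are orthogonal for every $C_m$, and in particular $\cV\cap\cV'=0$. A given such pair imposes $Md(r-d)$ independent linear conditions on $C$. The pairs form a family of dimension
\[
d(N-d)+(r-d)(N-r+d)=2d(r-d)+kr .
\]
This is less than $Md(r-d)$, by \eqref{E:Mall} and $d(r-d)\geq r-1$. Apply (F3).

\emph{Case 2: $g$ has a nonreal eigenvalue $\mu$.} Let $\cV=\ker(g-\mu)\subseteq\cR_\CC$ have dimension $d$, and let $\cV'=(g-\bar\mu)\cR_\CC$. Then $\cV\subseteq\cV'$, and $\dim\cV'=r-d$ by conjugation, so $2d\leq r$. By \eqref{E:orth}, $v^\top C_mv'=0$ on $\cV\times\cV'$. For a given pair, this imposes
\[
c=d(d+1)/2+d(r-2d)=d(2r-3d+1)/2
\]
independent conditions on each complex symmetric matrix. The nested pairs form a variety of dimension
\[
(r-d)(k+d)+d(r-2d)=k(r-d)+2c-d .
\]
We have $c=r-d$ if $d=1$, and $c\geq2r-3d+1>r-d$ if $d\geq2$. So the dimension is less than $(k+2)c<Mc$, and (F3) applies.

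\emph{Case 3: $g$ has no eigenvalue.} Consider the map $W\mapsto W-gWg^\top$ on the symmetric matrices with range in $\cR$. It is injective: for a nonzero $W$ in its kernel, $g$ would map $\range(W)$ onto itself and would have an eigenvalue. By \eqref{E:isometry}, each $C_m$ is orthogonal to its image. So $(\cR,g)$ imposes $Mr(r+1)/2$ conditions on $C$, while it depends on $rk+rN=r(r+2k)$ parameters. From \eqref{E:Mall} and $r(r+1)\geq4(r-1)$ we get $M(r+1)>2r+4k$. Again (F3) applies.
\vspace{2pt}

\noindent\emph{Part iii).} Suppose some real $q\neq0$ satisfies
\begin{equation}\label{E:q}
\rank[C_1q\ \cdots\ C_Mq]\leq k+1 .
\end{equation}
Choose $\cV'$ of dimension $r-1$ orthogonal to all $C_mq$. It does not contain $q$, as $q^\top C_1q>0$. On $\cR=\R q\oplus\cV'$, the map that negates $q$ and fixes $\cV'$ satisfies \eqref{E:isometry}. So no matrix with row space $\cR$ is identifiable. If $M\leq k+1$, every $q$ satisfies \eqref{E:q}. If $M=k+2$, a real eigenvector of $C_1^{-1}C_2$ does.
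\vspace{2pt}

\noindent\emph{Part ii).} By iii) we may assume $s:=M-k-1\geq2$. The hypothesis $M<M^\star$ gives $s(r-1)\leq N-1$. Choose disjoint sets $\cI_1,\ldots,\cI_s\subseteq\{2,\ldots,N\}$ of size $r-1$, with $\cI_1=\{2,\ldots,r\}$. Let $B_a+e_1e_1^\top$ be a symmetric permutation matrix that exchanges $\cI_1$ and $\cI_a$ and fixes the other indices. Consider the $M$ symmetric matrices
\[
I,\quad e_1\odot e_{r+1},\ \ldots,\ e_1\odot e_N,\quad B_1,\ \ldots,\ B_s,
\]
and form the matrix in \eqref{E:q} with $q=e_1+z$, $z\perp e_1$. At $z=0$, its block in rows $1,r+1,\ldots,N$ and the first $k+1$ columns is the identity, and all its other entries vanish. The Schur complement of that block therefore vanishes at $z=0$, with derivative $z\mapsto(e_i^\top B_az)_{i\in\cI_1,a\leq s}$. These are distinct coordinates of $z$, so the derivative is onto. By the implicit function theorem, \eqref{E:q} is solvable for all nearby symmetric tuples.

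Finally, replace each member $A_m$ of a tuple, $m\geq2$, by $A_1+\eta A_m$ with a small fixed $\eta>0$. This invertible recombination preserves \eqref{E:q} and makes the displayed tuple positive definite. It yields the required open subset of $\cP_N^M$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:sparse}}\label{A:sparse}

We need one lemma from linear algebra. A \emph{rectangle} is a set of matrix positions of the form $\cI\times\cJ$.

\begin{lemma}\label{L:rect}
For $i=1,\ldots,q$, let $\cU_i,\cV_i\subseteq\CC^N$ have dimension $n_i$, and let the sum of the $\cV_i$ be direct. There is a disjoint union $\cQ$ of at most $2^q$ rectangles, with $|\cQ|=N^2-\sum_in_i^2$, that has the following property. If $X$ vanishes on $\cQ$ and $u^\top Xv=0$ on every $\cU_i\times\cV_i$, then $X=0$.
\end{lemma}
\begin{proof}
The \emph{pivots} of a subspace are the positions of the first nonzero entries of its nonzero vectors. Their number is its dimension. For a row index $a$, let $\tau(a)$ be the set of $i$ for which $a$ is a pivot of $\cU_i$. Let $\cB$ consist of the $(a,b)$ for which $b$ is a pivot of $\bigoplus_{i\in\tau(a)}\cV_i$. Then $|\cB|=\sum_in_i^2$. Grouping the rows by $\tau(a)$ splits the complement $\cQ$ of $\cB$ into at most $2^q$ rectangles.

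Let $W=\sum_iW_i$, where $W_i$ has its columns in $\cU_i$ and its rows in $\cV_i$, and not all $W_i$ vanish. Let $a$ be the first row in which some $W_i$ is nonzero. Every such $i$ belongs to $\tau(a)$. Thus row $a$ of $W$ is a nonzero vector of $\bigoplus_{i\in\tau(a)}\cV_i$, and $W$ does not vanish on $\cB$. By dimension, the restrictions of the matrices $W$ to $\cB$ fill $\CC^{\cB}$. Now $X$ is supported on $\cB$ and $\sum_{a,b}W_{ab}X_{ab}=0$ for all these $W$. Hence $X=0$.
\end{proof}

Absorbing $h_1\neq0$ into $S$ is a submersion on the parameters. It therefore suffices to prove the theorem for a.e.\ $(\theta,C)$, where
\[
H(\theta)=h_0I+S+\textstyle\sum_{l=2}^{L-1}h_lS^l
\]
and $\theta=(S,h_0,h_2,\ldots,h_{L-1})\in\R^D$, $D=|\cE|+L-1$. The matrix $H(\theta)$ is invertible a.e., and $\dim\cF_{|\cE|+L}\leq D$ by \eqref{E:dimF}. Throughout, $N$ is large in terms of $\epsilon$. None of the random events below depends on $L$.

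Step 1 deforms the tangent space of this family into a space of matrices supported on $\cE$ and a few more positions. Step 2 deduces ii) and iii). Steps 3--6 show that, for $p\leq 1/2-\epsilon$, such a space is incompatible with \eqref{E:tan2}.
\vspace{2pt}

\noindent\emph{Step 1 (A sparse limit of tangent spaces).} Given a labeling of the nodes by $\mathbb Z/N\mathbb Z$ and $2\leq l\leq N-1$, the $l$th \emph{diagonal} consists of the positions $(i,i+l)$. Its \emph{window} consists of those whose midpoint $i+l/2$ is within $N/8$ of $0$ modulo $N$. A window has at least $\lfloor N/4\rfloor$ positions. We claim that w.h.p.\ some labeling has all $(i,i+1)\in\cE$ and a non-edge in every window.

Write $\cE=\cE_1\cup\cE_2$, with independent random digraphs of densities $p_1=2\log N/N$ and $p_2\leq p$. At density $p_1$ a directed Hamilton cycle exists w.h.p.\ \cite{frieze}. Label the nodes along one such cycle of $\cE_1$, chosen without looking at $\cE_2$. The probability that, for some labeling, $\cE_1$ contains both the cycle and at least $N/8$ positions of one window is at most
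\[
N!\,N\,2^Np_1^{9N/8}=e^{-(1/8-o(1))N\log N}.
\]
So w.h.p.\ every window has at least $N/8-1$ positions outside $\cE_1$. The probability that $\cE_2$ fills some window is then at most $N(1-\epsilon)^{N/8-1}$. This proves the claim.

Put $\varphi_i=\sin(2\pi i/N)$. For $t>1$, let $S_t\in\R^{\cE}$ have the entries $t^{\varphi_{i+1}-\varphi_i}$ at $(i,i+1)$ and zeros elsewhere. Then $S_t^l$ is supported on the $l$th diagonal, with entries $t^{\varphi_{i+l}-\varphi_i}$, and
\[
\varphi_{i+l}-\varphi_i=2\sin(\pi l/N)\cos\big(2\pi(i+l/2)/N\big).
\]
Among the non-edges of that diagonal, the exponent is largest at the one or two whose midpoint is closest to $0$. They lie in the window. Let $\Pi_l$ be their indicator matrix. After its entries on $\cE$ are deleted and it is rescaled, $S_t^l$ tends to $\Pi_l$ as $t\to\infty$.

Let $\cE^+$ be the union of $\cE$, the main diagonal, and the supports of $\Pi_2,\ldots,\Pi_{N-1}$. Then $|\cE^+\setminus\cE|\leq3N$. A fixed row or column meets at most $N/2+1$ windows, because $l/2$ must lie in a given arc of length $N/4$. So it gains at most $N/2+2$ positions.

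At $\theta=(S_t,h_0,0,\ldots,0)$, the differential $\partial_\theta H$ does not depend on $h_0$, and its range is
\[
\cK_t=\R^{\cE}+\operatorname{span}\{I,S_t^2,\ldots,S_t^{L-1}\}.
\]
For large $t$, this space has a basis that converges to the $D$ independent matrices $e_ie_j^\top$ for $(i,j)\in\cE$, $I$, and $\Pi_2,\ldots,\Pi_{L-1}$. All of these lie in $\R^{\cE^+}$. In particular $\partial_\theta H$ is injective at one point, and hence a.e.
\vspace{2pt}

\noindent\emph{Step 2 (Parts ii) and iii)).} If $p\geq1/2+\epsilon$, then w.h.p.\ $D>|\cE|>N(N+1)/2$. Near a.e.\ $\theta$, the map $H(\theta)$ is injective and $\theta\mapsto HC_1H^\top$ has constant rank below $D$. This proves ii).

Let $M=2$. For a.e.\ $C$, the matrix $C_1^{-1}C_2$ has simple spectrum. Whitening as in Proposition~\ref{P:inv} then shows that $\Gamma(C)$ is finite, and that $KC_m+C_mK^\top=0$ for $m=1,2$ forces $K=0$. So $\Lambda$ is injective a.e. If iii) fails, Lemma~\ref{L:tangent} gives a smooth $Y=H(\theta)G$ with $G\in\Gamma(C)\setminus\{\pm I\}$, on a product of balls where $H$ is invertible and $\Gamma(C)$ is finite. By continuity and finiteness, $G$ depends only on $C$, and
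\[
G(RCR^\top)=R\,G(C)R^{-1}\quad\text{for $R$ near $I$.}
\]
Differentiating in $R$ shows that $\range(\partial_CY)$ contains $H(KG-GK)$ for every matrix $K$. By \eqref{E:tan1},
\[
K-GKG^{-1}\in H^{-1}\range(\partial_\theta H).
\]
Fix $\theta$. This inclusion remains true for $RGR^{-1}$ in place of $G$ when $R$ is near $I$. Being a rational condition, it holds for all invertible $R$. The left sides span a conjugation-invariant space of traceless matrices, which is nonzero as $G$ is not scalar. Since the Lie algebra $\mathfrak{sl}_N(\R)$ is simple, this space has dimension $N^2-1$. But $D\leq|\cE|+N-1<N^2-1$, because the digraph is not complete. This proves iii).
\vspace{2pt}

\noindent\emph{Step 3 (Properties of the support).} From now on $M=1$ and $p\leq1/2-\epsilon$. For any fixed integer $\rho$, the following hold w.h.p.
\begin{itemize}
\item[(P1)] Each row and column of $\cE^+$ has at most $\Delta:=(1-\epsilon/2)N$ positions.
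\item[(P2)] Each rectangle with $a$ positions contains at most $pa+\sqrt{Na}$ elements of $\cE$.
\item[(P3)] The support of each matrix in $\R^{\cE^+}$ of rank at most $\rho$ is covered by at most $n$ rows and columns, where $n=O_\rho(N^{3/4})$.
\end{itemize}
By Hoeffding's inequality, all degrees are w.h.p.\ at most $pN+N^{2/3}$. With Step 1 this gives (P1). The same inequality bounds the failure probability of (P2) by $4^Ne^{-2N}$.

For (P3), recall that $u$ polynomials of degree at most $2$ in $v$ variables have at most $\binom{2u+v}{v}$ zero patterns \cite{rbg}. Factoring a matrix of rank at most $\rho$ gives $u=N^2$ and $v=2\rho N$, so such matrices have $e^{O_\rho(N\log N)}$ possible supports. The same bound holds for the sets obtained from these by deleting at most $3N$ positions. A set of size at least $N^{3/2}$ lies in $\cE$ with probability at most $2^{-N^{3/2}}$. Hence w.h.p.\ each matrix in (P3) has at most $N^{3/2}+3N$ nonzero entries.

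Suppose $\nu$ of these entries lie in distinct rows and columns. Join two of them if the $2\times2$ submatrix they determine has a further nonzero entry. By the rank bound, this graph has no independent set of size $\rho+1$. By Tur\'an's theorem it has at least $\nu(\nu/\rho-1)/2$ edges, so $\nu=O_\rho(N^{3/4})$. By K\H{o}nig's theorem, the largest such $\nu$ is the least number of rows and columns that cover the support. This proves (P3).
\vspace{2pt}

\noindent\emph{Step 4 (Low rank has low-rank preimages).} For $P\in\cP_N$ put $T_P(K):=KP+PK^\top$. Using only (P2), we find $\rho=\rho(\epsilon)$ such that, for a.e.\ $P$,
\begin{equation}\label{E:lowrank}
K\in\R^{\cE^+},\ \rank T_P(K)\leq4\ \Longrightarrow\ \rank K\leq\rho .
\end{equation}
Given such a $K$, let $B=-\frac12T_P(K)P^{-1}$ and $K'=K+B$. Then $\rank B\leq4$ and $T_P(K')=0$, so $P^{-1/2}K'P^{1/2}$ is skew. Let $n_i$ be the multiplicities of the distinct complex eigenvalues of $K'$, and put
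\[
d:=N^2-\textstyle\sum_in_i^2=\sum_in_i(N-n_i).
\]
Let $\cX$ be the set of all real matrices that are similar to a skew matrix with these multiplicities, and that differ from an element of $\R^{\cE^+}$ by a matrix $B$ of rank at most $4$. This semialgebraic set does not depend on $P$. We bound its dimension.

Fixing $B$ and the characteristic polynomial uses at most $9N$ parameters. Let $X$ be a tangent vector, at a point $K'$, to a smooth piece of the remaining set. Then $X\in\R^{\cE^+}$. For each eigenvalue $\lambda_i$, the rank of $K'-\lambda_iI$ is constant on that set. So $u^\top Xv=0$ for all left and right eigenvectors $u,v$ belonging to $\lambda_i$. Apply Lemma~\ref{L:rect} to the eigenspaces with $n_i>\epsilon N$, of which there are at most $1/\epsilon$. It shows that $X$ is determined by its entries on $\cE^+\cap\cQ$. Since $n_i^2\leq\frac{\epsilon}{1-\epsilon}n_i(N-n_i)$ when $n_i\leq\epsilon N$,
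\[
|\cQ|=d+\textstyle\sum_{n_i\leq\epsilon N}n_i^2\leq d/(1-\epsilon).
\]
Now use (P2), the Cauchy--Schwarz inequality, $|\cE^+\setminus\cE|\leq3N$, and $p/(1-\epsilon)\leq(1-\epsilon)/2$. We obtain
\[
\dim\cX\leq(1-\epsilon)d/2+\sqrt{2^{1+1/\epsilon}Nd}+12N .
\]
Hence there is an integer $c=c(\epsilon)$ such that $\dim\cX<d/2$ whenever $d>cN$.

For a fixed $K'\in\cX$, the symmetric $P$ with $T_P(K')=0$ correspond by congruence to the symmetric matrices that commute with a skew matrix similar to $K'$. Its kernel, of dimension $n_0\geq0$, contributes $n_0(n_0+1)/2$ dimensions. Each conjugate pair of nonzero eigenvalues contributes $n_i^2$. The total is $(N^2-d+n_0)/2$, so the codimension in $\Sym_N$ is at least $d/2$.

There are finitely many multiplicity patterns. By (F3), for a.e.\ $P$ only those with $d\leq cN$ occur. As $d\geq N(N-\max_in_i)$, some eigenvalue of $K'$ then has multiplicity at least $N-c>N/2$. Nonzero eigenvalues come in conjugate pairs, so this eigenvalue is zero. Thus $\rank K'\leq c$, and \eqref{E:lowrank} holds with $\rho=c+4$. We use this $\rho$ in (P3).
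\vspace{2pt}

\noindent\emph{Step 5 (Nondegeneracy).} Call a complex linear map into the complex symmetric $N\times N$ matrices \emph{degenerate} if it is not injective, or if its range contains all $v\odot w$ with $(v,w)\in\cV\times\cV'$ for some nonzero subspaces satisfying $\dim\cV+\dim\cV'=N$.

Fix $P$ that satisfies \eqref{E:lowrank} and has no vanishing minor. The latter holds a.e., since it holds for the Hilbert matrix. It implies
\begin{equation}\label{E:uncert}
\|x\|_0+\|Px\|_0>N\quad\text{for all nonzero }x\in\CC^N .
\end{equation}
We claim that $T_P$ is nondegenerate on $\CC^{\cE^+}$.

First let $K\in\CC^{\cE^+}$ be covered by the rows $\cI$ and the columns $\cJ$, with $|\cI|,|\cJ|\leq2n$. Write $K=\sum_{i\in\cI}e_ik_i^\top+\sum_{j\in\cJ}c_je_j^\top$, where $k_i^\top$ is row $i$ and the $c_j$ vanish on $\cI$. Then
\begin{equation}\label{E:cover}
T_P(K)=\sum_{i\in\cI}e_i\odot Pk_i+\sum_{j\in\cJ}Pe_j\odot c_j=:\sum_sa_s\odot w_s .
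\end{equation}
Here the $a_s$ are the vectors $e_i$ and $Pe_j$. They are independent by \eqref{E:uncert}, and they span a space $\cA$ of dimension at most $4n$. By (P1), each $w_s$ lies in a space $\cW_s$ of dimension at most $\Delta$ that does not depend on $K$. Choose vectors $f_s$ with $f_s^\top a_{s'}=\delta_{ss'}$. Then
\begin{equation}\label{E:contract}
T_P(K)f_s\equiv w_s\pmod{\cA}.
\end{equation}
Note that $\Delta+8n<N$ for large $N$.

To prove injectivity, it suffices to consider a real $K$ with $T_P(K)=0$. By \eqref{E:lowrank} and (P3) it has the above form, and all $w_s\in\cA$ by \eqref{E:contract}. Thus $c_j=\alpha+P\beta$, with $\alpha$ supported on $\cI$ and $\beta$ on $\cJ$. Since $\|\beta\|_0+\|c_j-\alpha\|_0\leq\Delta+4n$, \eqref{E:uncert} gives $\beta=0$. Then $c_j=\alpha=0$, as $c_j$ vanishes on $\cI$. Likewise $Pk_i=\alpha+P\beta$, and \eqref{E:uncert} applied to $k_i-\beta$ gives $k_i=\beta$. So $K$ is supported on $\cI\times\cJ$, and $\sum K_{ij}\,e_i\odot Pe_j=0$. Independence of the $a_s$ yields $K=0$.

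Next suppose the range contains all $v\odot w$ for a pair $\cV,\cV'$ as above. The real and imaginary parts of $v\odot w$ have rank at most $4$. By \eqref{E:lowrank} and (P3), $v\odot w$ has the form \eqref{E:cover} for some $(\cI,\cJ)$. For each $(\cI,\cJ)$ the matrices of that form make up a linear space. The vector space $\cV\times\cV'$ is not a finite union of proper algebraic subsets, so one choice of $(\cI,\cJ)$ works for all $(v,w)$.

In the quotient $\CC^N/\cA$, the matrix \eqref{E:cover} vanishes. So for each $(v,w)$, one of $v,w$ lies in $\cA$. Hence one of the two subspaces lies in $\cA$, say $\cV$. Pick a nonzero $v\in\cV$ and an index $s$ with $f_s^\top v\neq0$. Then $(v\odot w)f_s\equiv(f_s^\top v)w$ modulo $\cA$, and \eqref{E:contract} gives $\cV'\subseteq\cW_s+\cA$. Thus $N=\dim\cV+\dim\cV'\leq\Delta+8n$, a contradiction. The claim follows.
\vspace{2pt}

\noindent\emph{Step 6 (Part i)).} A map on $\CC^D$ is degenerate exactly when, for some pair $\cV,\cV'$ as above, its range together with any one $v\odot w$ spans at most $D$ dimensions. This is a closed condition on the map and the pair. The pairs range over finitely many products of Grassmannians, so the degenerate maps form a Zariski closed set by (F4).

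Restrictions of a nondegenerate map are nondegenerate. By Steps 1 and 5, $T_P$ is therefore nondegenerate on the complexification of $\cK_t$ for some large $t$. Take $\theta=(S_t,h_0,0,\ldots,0)$ and $C_1=P/h_0$. Then $\Lambda$ is $\partial_\theta H$ followed by $K\mapsto KC_1H^\top+HC_1K^\top$. As $h_0\to\infty$ we have $HC_1\to P$, so the latter map tends to $T_P$. Hence the complexification of $\Lambda_{\theta,C}$ is nondegenerate at one point. It depends polynomially on $(\theta,C)$, so it is nondegenerate a.e.

Suppose i) fails. Apply Lemma~\ref{L:tangent}, and choose a point of its open set at which $H$ is invertible and $\Lambda$ is nondegenerate. Write $Y=GH$, with $G\neq\pm I$. The matrix $G$ preserves $HC_1H^\top\succ0$, so it is similar to a real orthogonal matrix and is not scalar. By \eqref{E:tan2}, the complexified range of $\Lambda$ contains $W-GWG^\top$ for every complex symmetric $W$.

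Let $\cV$ be the eigenspace of an eigenvalue $\mu$ of $G$, and let $\cV'$ be the sum of the eigenspaces of the eigenvalues $\mu'\neq1/\mu$. The eigenvalues $\mu$ and $1/\mu=\bar\mu$ have equal multiplicity, so $\dim\cV'=N-\dim\cV>0$. For eigenvectors $v$ and $w$ belonging to $\mu$ and $\mu'$,
\[
v\odot w-G(v\odot w)G^\top=(1-\mu\mu')\,v\odot w ,
\]
and $1-\mu\mu'\neq0$. So $\Lambda$ is degenerate. This contradiction proves i).\hfill$\blacksquare$

\end{document}
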